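# A Short Proof of the Exponential Rate for Sample Average Approximation under Stochastic Dominance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the theorem of Hu, Homem-de-Mello and Mehrotra on sample average approximation of programs with multivariate stochastic dominance constraints. It assumes i.i.d. sampling, a compact decision set, a Lipschitz outcome mapping and finite exponential moments. It states that the sampled feasible set lies between a restriction and a relaxation of the true one, except with exponentially small probability. We give a short, self-contained proof with the same assumptions and constants. The proof tracks the signs of the constraints and makes no estimate of the uniform approximation error. It shows that a failure forces one of finitely many random variables with negative mean to have a nonnegative sample average. The same reduction gives a smaller bound, valid for every sufficiently small value of the rate parameter.

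**Key Words:** Stochastic Dominance, Sample Average Approximation, Semi-infinite Programming, Exponential Convergence

## 1 Introduction

A stochastic dominance constraint asks that a random outcome be at least as good as a benchmark for every risk-averse decision maker. Dentcheva and Ruszczyński (2003) brought such constraints into optimization. For vector outcomes, Hu et al. (2012) compare weighted sums of the components, with weights ranging over a nonempty convex set $\mathcal C\subseteq\mathbb R^m_+$. Their convergence analysis concerns the model

$$
\begin{aligned}
\min_{z\in Z}\ & f(z)\\
\text{s.t. }\ & E[(\eta-v^TH(z,X))_+-(\eta-v^TY)_+]\le\iota\quad\text{for all }(\eta,v)\in\mathcal A\times\widetilde{\mathcal C}.
\end{aligned}\tag{RSD}
$$

Here the outcome $H(z,X)$ and the benchmark $Y$ are integrable random vectors in $\mathbb R^m$, $\mathcal A$ is a compact interval, $\iota>0$ is a tolerance, and $\widetilde{\mathcal C}:=\{v\in\mathrm{cl}(\mathrm{cone}(\mathcal C)):\|v\|_1\le1\}$. The Sample Average Approximation (SAA) replaces the expectation by an average over $N$ independent observations. The main theorem of Hu et al. (2012, Theorem 3.2) bounds the probability that the resulting feasible set lies between a restriction and a relaxation of the true one. It extends a result of Wang and Ahmed (2008) to infinitely many constraints.

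The usual proofs of such results pass through the uniform error of the sampled constraint function. The shortest earlier route known to us is that of Shapiro and Xu (2008); see also Shapiro et al. (2009, Chapter 7). One splits the error into an increment of the true function, an increment of the sampled function and an error at a net point. One then makes large deviation estimates for the net points and, separately, for the sampled Lipschitz constant. In (RSD) that constant itself involves a supremum over $z$, which Hu et al. control with a second net and further tail estimates. In related work, Liu and Xu (2013) and Sun and Xu (2014) study solutions and stationary points of dominance constrained problems. Oliveira and Thompson (2017) treat finitely many constraints with heavier tails by chaining and self-normalization.

Our proof places the net points inside the two sets where the true constraint value is at most $-\epsilon$ or at least $\epsilon$. Each point carries a single random variable, which includes a Lipschitz correction evaluated at that point. The ingredients have precedents. Covering the undesirable parameters by finitely many upper envelopes with negative mean is the idea of the consistency proof of Wald (1949). Envelopes made by adding a multiple of a Lipschitz constant are the standard brackets of empirical process theory (van der Vaart, 1998, Example 19.7). Nets chosen inside level sets are used for chance constraints by Luedtke and Ahmed (2008, Theorem 10).

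In this paper we show that, with this arrangement, the theorem follows from a single tail estimate. The splitting of the error, the exceptional events for Lipschitz constants, the auxiliary net on $Z$ and the rate functions are all unnecessary. The complete proof consists of Proposition 2.1, Lemma 3.1 and the paragraph following Theorem 3.1. We also draw two further conclusions from the lemma. The first strengthens the theorem: its rate parameter $\tau$, which is only asserted to exist, can be any number in $(0,2\epsilon)$ below a threshold independent of $\epsilon$. The second is the consistency theorem of Hu et al. (2012, Theorem 3.1). We do not revisit their algorithms or statistical bounds.

## 2 Notation, Assumptions and a Basic Proposition

Let $\|\cdot\|$ be the Euclidean norm and $D(\cdot)$ the diameter of a set. Put $T:=Z\times\mathcal A\times\widetilde{\mathcal C}\subset\mathbb R^k$, where $Z\subset\mathbb R^n$ and $k:=m+n+1$. For $t=(z,\eta,v)\in T$, define the random variables

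$$
G_t:=(\eta-v^TH(z,X))_+-(\eta-v^TY)_+-\iota,\qquad \Phi_z:=\|H(z,X)\|+\|Y\|+\iota .
$$

Let $(X^j,Y^j)$, $j\ge1$, be i.i.d. copies of $(X,Y)$. For a function $W$ of $(X,Y)$, write $E_N[W]:=\frac1N\sum_{j=1}^NW(X^j,Y^j)$. Set $g(t):=E[G_t]$ and $g_N(t):=E_N[G_t]$. The true and sampled feasible sets at level $c\in\mathbb R$ are

$$
\begin{aligned}
S^c&:=\{z\in Z: g(z,\eta,v)\le c\ \text{ for all }(\eta,v)\in\mathcal A\times\widetilde{\mathcal C}\},\\
S^c_N&:=\{z\in Z: g_N(z,\eta,v)\le c\ \text{ for all }(\eta,v)\in\mathcal A\times\widetilde{\mathcal C}\}.
\end{aligned}
$$

The assumptions are those of Hu et al. (2012).

**(A1)** The set $Z$ is nonempty and compact.

**(A2)** There is an integrable $\Pi=\Pi(X)\ge0$ such that, almost surely, $\|H(z,X)-H(z',X)\|\le\Pi\|z-z'\|$ for all $z,z'\in Z$.

**(A3)** For each $z\in Z$, the moment generating function (MGF) of $\Phi_z$ is finite near zero.

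**(A4)** The MGF of $\Pi$ is finite near zero.

We discard the null set in (A2) once and for all.

**Proposition 2.1** *Suppose (A1) and (A2) hold.*

*(1) For all $s=(z,\eta,v)\in T$ and $t\in T$,*

$$
|G_t-G_s|\le(1+\Phi_z+\Pi)\,\|t-s\|.\tag{2.1}
$$

*(2) Fix $z_0\in Z$. The integrable variable $B:=\Phi_{z_0}+(1+D(Z))\Pi$ bounds $\Pi$, every $\Phi_z$ and every $|G_t|$. If (A3) and (A4) also hold, the MGF of $B$ is finite near zero.*

**Proof:** (1) Move from $s$ to $t=(z',\eta',v')$ by changing $\eta$, then $v$, then $z$. The function $\eta\mapsto(\eta-a)_+-(\eta-b)_+$ has slopes in $\{-1,0,1\}$, the positive part is 1-Lipschitz, and $\|v'\|\le1$. Hence the three steps change $G$ by at most $|\eta'-\eta|$, $\Phi_z\|v'-v\|$ and $\Pi\|z'-z\|$, respectively.

(2) For $t=(z,\eta,v)$ we have $|G_t|\le\Phi_z\le\Phi_{z_0}+D(Z)\Pi$. The claim about the MGF follows from the Cauchy–Schwarz inequality. □

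The constants in the theorem are

$$
\pi:=E[\Pi],\qquad \Gamma:=2+\sup_{z\in Z}E[\Phi_z],\qquad
\sigma^2:=\max\Big\{\mathrm{Var}[\Pi],\ \sup_{z\in Z}\mathrm{Var}[\Phi_z],\ \sup_{t\in T}\mathrm{Var}[G_t]\Big\}.
$$

By part (2), the first two are finite under (A1) and (A2), and the third is finite under (A1)–(A4).

## 3 Rate of Convergence of the Feasible Sets

For $\epsilon>0$, let $F_N$ be the event¹ that $S^{-\epsilon}\subseteq S_N^0\subseteq S^\epsilon$ fails. We first reduce $F_N$ to finitely many scalar inequalities.

Fix $r>0$. For each sign $\kappa\in\{-1,1\}$, let $K_\kappa$ be a maximal subset of

$$
T_\kappa:=\{t\in T:\kappa g(t)\le-\epsilon\}
$$

whose points are more than $r$ apart. The set $K_\kappa$ is finite because $T$ is bounded. By maximality, every point of $T_\kappa$ is within distance $r$ of $K_\kappa$. Let $K$ be the disjoint union $K_{-1}\cup K_1$, and attach to $s=(z,\eta,v)\in K_\kappa$ the random variable

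$$
W_s:=\kappa G_s+r(1+\Phi_z+\Pi).\tag{3.1}
$$

**Lemma 3.1** *Suppose (A1) and (A2) hold. Then $E[W_s]\le-\epsilon+r(\Gamma+\pi-1)$ for every $s\in K$. On the event $F_N$, we have $E_N[W_s]\ge0$ for some $s\in K$.*

**Proof:** The first claim holds because $\kappa g(s)\le-\epsilon$ and $E[\Phi_z]\le\Gamma-2$.

If $S^{-\epsilon}\not\subseteq S_N^0$, some $t\in T$ has $g(t)\le-\epsilon$ and $g_N(t)>0$. If $S_N^0\not\subseteq S^\epsilon$, some $t\in T$ has $g(t)>\epsilon$ and $g_N(t)\le0$. In either case there is a sign $\kappa$ with $t\in T_\kappa$ and $\kappa g_N(t)\ge0$. Take $s\in K_\kappa$ with $\|t-s\|\le r$. By (2.1) we have $W_s\ge\kappa G_t$, so $E_N[W_s]\ge\kappa g_N(t)\ge0$. □

We can now prove the main theorem. When $\sigma=0$, the exponentials below are read as zero.

**Theorem 3.1** (Hu et al., 2012, Theorem 3.2) *Suppose (A1)–(A4) hold, and let $\epsilon>0$. There is $\tau\in(0,2\epsilon)$ such that, for all $N\ge1$,*

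$$
P(S^{-\epsilon}\subseteq S_N^0\subseteq S^\epsilon)\ \ge\ 1-Q\,e^{-N\tau^2/(12\sigma^2)},\tag{3.2}
$$

*where*

$$
Q:=3+\frac{(\tau+4\pi)^nD(Z)^n}{\tau^n}+\frac{2D(T)^k}{\gamma^k},\qquad
\gamma:=\frac{2\epsilon-\tau}{4\Gamma+4\pi+5\tau}.\tag{3.3}
$$

*Consequently, for $\beta\in(0,1]$, the probability is at least $1-\beta$ whenever $N\ge(12\sigma^2/\tau^2)\log(Q/\beta)$.*

**Proof:** Take $r=\epsilon/(\Gamma+\pi)$ in Lemma 3.1, so that $E[W_s]\le-r<0$ for all $s\in K$. If $K$ is empty, then $P(F_N)=0$. The same holds if $\sigma=0$, since each $W_s$ is then a negative constant. So assume $M:=|K|\ge1$ and $\sigma>0$.

By Proposition 2.1 (2), the MGF of each $W_s$ is finite near zero. At zero it has value $1$ and derivative $E[W_s]<0$. As $K$ is finite, there are $\lambda,\alpha>0$ with $E[e^{\lambda W_s}]\le e^{-\alpha}$ for all $s\in K$. Lemma 3.1, Markov's inequality and independence give

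$$
P(F_N)\le\sum_{s\in K}P(E_N[W_s]\ge0)\le\sum_{s\in K}\big(E[e^{\lambda W_s}]\big)^N\le Me^{-N\alpha}.
$$

Since $P(F_N)\le1$ and $M\le2^M$, it follows that $P(F_N)\le P(F_N)^{1/M}\le2e^{-N\alpha/M}$. Because $Q\ge3$, every $\tau\in(0,2\epsilon)$ with $\tau^2\le12\sigma^2\alpha/M$ satisfies (3.2). The last assertion follows by solving for $N$. □

This proves the theorem as Hu et al. state it. The statement leaves $\tau$ unspecified, and the value just found shrinks as $M$ grows. For estimating sample sizes one wants $\tau$ comparable to $\epsilon$. The variables (3.1) provide this as well.

**Theorem 3.2** *Suppose (A1)–(A4) hold. There is $\tau_0\in(0,1]$, depending only on $\sigma$ and the distribution of $B$, with the following property. For all $\epsilon>0$, all $\tau\in(0,2\epsilon)$ with $\tau\le\tau_0$, and all $N\ge1$,*

$$
P(S^{-\epsilon}\subseteq S_N^0\subseteq S^\epsilon)\ \ge\ 1-2\max\Big\{1,\frac{D(T)^k}{\gamma^k}\Big\}\,e^{-N\tau^2/(12\sigma^2)},
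$$

*where $\gamma$ is given by (3.3).*

The proof, in Appendix A, evaluates the two quantities left implicit above. A Taylor expansion gives the exponent, and a volume comparison bounds $|K|$.

The prefactor in Theorem 3.2 is smaller than $Q$. In particular, the middle term of $Q$, which comes from the second net in the original proof, is absent. For $\epsilon\le\tau_0$ we may take $\tau=\epsilon$, so confidence $1-\beta$ is reached once

$$
N\ge\frac{12\sigma^2}{\epsilon^2}\left[k\log\max\Big\{1,\frac{(4\Gamma+4\pi+5\epsilon)D(T)}{\epsilon}\Big\}+\log\frac2\beta\right].
$$

¹ The event is measurable. By (2.1), both $g$ and $\psi_N(z):=\max_{\eta,v}g_N(z,\eta,v)$ are continuous. The event says that $\psi_N>0$ somewhere on $S^{-\epsilon}$ or $\psi_N\le0$ somewhere on $Z\setminus S^\epsilon$. Both sets are countable unions of compact sets, on which the extrema of $\psi_N$ are attained and measurable.

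## 4 Consistency of the Approximation

Using the scalar strong law of large numbers in place of Markov's inequality gives consistency without exponential moments.

Let $\mathbb D(U,V):=\sup_{x\in U}\inf_{y\in V}\|x-y\|$, with $\sup\emptyset=0$ and $\inf\emptyset=\infty$, and let $\mathbb H(U,V):=\max\{\mathbb D(U,V),\mathbb D(V,U)\}$. Write $\theta^c$ and $\Upsilon^c$ for the infimum and the set of minimizers of $f$ on $S^c$. Define $\theta_N^c$ and $\Upsilon_N^c$ in the same way from $S_N^c$.

**Theorem 4.1** (Hu et al., 2012, Theorem 3.1) *Suppose (A1) and (A2) hold. Let $c\in\mathbb R$ satisfy $\mathbb D(S^c,S^{c-\epsilon})\to0$ as $\epsilon\downarrow0$. Then $\mathbb H(S_N^c,S^c)\to0$ almost surely. If, in addition, $f$ is continuous in a neighborhood of $S^c$, then $\theta_N^c\to\theta^c$ and $\mathbb D(\Upsilon_N^c,\Upsilon^c)\to0$ almost surely.*

**Proof:** The variables $G_t-c$ also satisfy (2.1), so Lemma 3.1 holds for them with the same proof. Take $r=\epsilon/(\Gamma+\pi)$ and apply the strong law to the finitely many $W_s$. Almost surely, for each $\epsilon\in\{1,\frac12,\frac13,\dots\}$ and all large $N$, we obtain $S^{c-\epsilon}\subseteq S_N^c\subseteq S^{c+\epsilon}$, and therefore

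$$
\mathbb H(S_N^c,S^c)\le\max\{\mathbb D(S^{c+\epsilon},S^c),\ \mathbb D(S^c,S^{c-\epsilon})\}.
$$

As $\epsilon\downarrow0$, the first term tends to zero because the compact sets $S^{c+\epsilon}$ decrease to $S^c$. The second tends to zero by hypothesis. This proves the first claim.

If $S^c$ is empty, so is $S_N^c$ for large $N$, and the other claims are immediate. Otherwise, $f$ is uniformly continuous on a compact neighborhood of $S^c$, which eventually contains the nonempty set $S_N^c$. Hausdorff convergence then gives $\theta_N^c\to\theta^c$. Every cluster point of a sequence $z_N\in\Upsilon_N^c$ thus lies in $S^c$ and has value $\theta^c$. Since $Z$ is compact, $\mathbb D(\Upsilon_N^c,\Upsilon^c)\to0$. □

## 5 Conclusions

The inclusions $S^{-\epsilon}\subseteq S_N^0\subseteq S^\epsilon$ hold as soon as sampling preserves the sign of each constraint value of magnitude at least $\epsilon$. Under (A1) and (A2), finitely many random variables with negative mean certify this. Under (A1)–(A4), Markov's inequality applied to their exponentials proves the main theorem of Hu et al. (2012). Evaluating the constants in the same argument removes one term from their bound and shows that the rate parameter may be taken equal to $\epsilon$ when $\epsilon$ is small.

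## References

D. Dentcheva and A. Ruszczyński. Optimization with stochastic dominance constraints. *SIAM J. Optim.*, 14(2):548–566, 2003.

L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions.* CRC Press, 1992.

J. Hu, T. Homem-de-Mello, and S. Mehrotra. Sample average approximation of stochastic dominance constrained programs. *Math. Programming*, 133:171–201, 2012. Statements and theorem numbers are cited from the manuscript of October 13, 2010.

Y. Liu and H. Xu. Stability analysis of stochastic programs with second order dominance constraints. *Math. Programming*, 142:435–460, 2013.

J. Luedtke and S. Ahmed. A sample approximation approach for optimization with probabilistic constraints. *SIAM J. Optim.*, 19(2):674–699, 2008.

R. I. Oliveira and P. Thompson. Sample average approximation with heavier tails I: non-asymptotic bounds with weak assumptions and stochastic constraints. arXiv:1705.00822, 2017.

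A. Shapiro and H. Xu. Stochastic mathematical programs with equilibrium constraints, modelling and sample average approximation. *Optimization*, 57(3):395–418, 2008.

A. Shapiro, D. Dentcheva, and A. Ruszczyński. *Lectures on Stochastic Programming: Modeling and Theory.* SIAM, 2009.

H. Sun and H. Xu. Convergence analysis of stationary points in sample average approximation of stochastic programs with second order stochastic dominance constraints. *Math. Programming*, 143:31–59, 2014.

A. W. van der Vaart. *Asymptotic Statistics.* Cambridge University Press, 1998.

A. Wald. Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.*, 20(4):595–601, 1949.

W. Wang and S. Ahmed. Sample average approximation of expected value constrained stochastic programs. *Operations Research Letters*, 36:515–519, 2008.

## A Proof of the Refined Bound (Theorem 3.2)

We saw that $P(F_N)=0$ when $\sigma=0$, so assume $\sigma>0$. Put $\bar B:=B+E[B]$. By Proposition 2.1 (2), we can choose $\tau_0\in(0,1]$ so that

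$$
\lambda E[\bar B^3e^{\lambda\bar B}]\le\sigma^2\qquad\text{for }0<\lambda\le\tau_0/(3\sigma^2).\tag{A.1}
$$

Given $\epsilon$ and $\tau$, apply Lemma 3.1 with $r:=(\epsilon-\tau/2)/(\Gamma+\pi)$. Then $r\ge2\gamma$. Since $\tau\le1$, we also have

$$
E[W_s]\le-\tau/2-r\le-(1+2r)\tau/2\qquad\text{for all }s\in K.\tag{A.2}
$$

We first bound the tail of one $W_s$. By (3.1), the variable $U:=(W_s-E[W_s])/(1+2r)$ is a convex combination of the centered versions of $\kappa G_s$, $\Phi_z$ and $\Pi$. Hence $E[U]=0$, $E[U^2]\le\sigma^2$ and $|U|\le\bar B$. Take $\lambda:=\tau/(3\sigma^2)$. The inequality $e^x\le1+x+x^2/2+|x|^3e^{|x|}/6$ and (A.1) give

$$
E[e^{\lambda U}]\le1+\frac{\lambda^2\sigma^2}{2}+\frac{\lambda^2\sigma^2}{6}\le e^{3\lambda^2\sigma^2/4}.
$$

By (A.2) and Markov's inequality,

$$
P(E_N[W_s]\ge0)\le P(E_N[U]\ge\tau/2)\le e^{-N(\lambda\tau/2-3\lambda^2\sigma^2/4)}=e^{-N\tau^2/(12\sigma^2)}.\tag{A.3}
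$$

We next count the points. If $D(T)\le r$, then $|K_\kappa|\le1$. Otherwise, consider the balls of radius $r/2$ centered at the points of $K_\kappa$. They are disjoint, and their union has diameter at most $D(T)+r$. The isodiametric inequality says that a Borel set in $\mathbb R^k$ has volume at most that of a ball with the same diameter (Evans and Gariepy, 1992, Section 2.2). Therefore

$$
|K_\kappa|\le\Big(1+\frac{D(T)}r\Big)^k\le\Big(\frac{2D(T)}r\Big)^k\le\frac{D(T)^k}{\gamma^k}.
$$

In both cases $|K|\le2\max\{1,D(T)^k/\gamma^k\}$. Summing (A.3) over $s\in K$ and using Lemma 3.1 proves the theorem. □
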